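# Average-Case Robustness of Stable Matchings: Approximability and the Level of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a Stable Marriage instance with $n$ men, $n$ women and complete lists, together with a stable matching, we consider the probability that the matching is still stable after all lists are perturbed by Mallows noise with dispersion $\phi$. This probability can be exponentially small, and we ask when it can be approximated with small relative error. For $\phi\le 1/3$, we give a deterministic fully polynomial-time approximation scheme. For every fixed rational $\phi$ with $(\sqrt5-1)/2<\phi<1$, the problem is equivalent to approximately counting independent sets in bipartite graphs (#BIS). Similarly, counting the profiles at a given swap distance $\ell\le cn^2$ in which the matching stays stable has a randomized scheme for $c\le1$ and is #BIS-equivalent for every constant $c>1+\sqrt5$. For Stable Roommates under Mallows noise, the scheme carries over and the #BIS-hardness becomes NP-hardness.

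| Setting | Weak noise | In between | Strong noise |
|---|---|---|---|
| Mallows, $M$ initially stable | FPTAS (Th. 2) | #BIS-easy (Th. 4) | #BIS-equivalent (Th. 4, 5) |
| Mallows, $M$ arbitrary | #BIS-equivalent (Th. 4, 5) | #BIS-equivalent (Th. 4, 5) | #BIS-equivalent (Th. 4, 5) |
| $\ell\le cn^2$ swaps, $M$ initially stable | FPRAS (Th. 6) | #BIS-easy (Th. 6) | #BIS-equivalent (Th. 6) |
| Roommates, Mallows, $M$ initially stable | FPTAS (Th. 2) | ? | no FPRAS unless NP = RP (Th. 5) |

*Table 1: Our results for a given perfect matching $M$. Weak noise means $0<\phi\le1/3$ or $c\le 1$. Strong noise means $(\sqrt5-1)/2<\phi<1$ or $c>1+\sqrt5$.*

## 1 Introduction

A stable matching is computed from the preferences that agents report at one moment. If these reports are imprecise or later change, blocking pairs may appear. Boehmer and Boehmer [5] proposed to measure this risk by the *stability probability*: the chance that the matching survives random swaps in the lists. They proved that computing it exactly is #P-hard. They also gave an additive approximation, and a fully polynomial randomized approximation scheme (FPRAS) for the probability of becoming *unstable*.

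Neither algorithm distinguishes between very small stability probabilities, and little noise is needed to produce these. Suppose that all men have the list $w_1\succ\dots\succ w_n$ and all women have the list $m_1\succ\dots\succ m_n$. Under Mallows noise with dispersion $\phi$, the pairs $\{m_i,w_{i+1}\}$ block the stable matching independently, each with probability $\phi/(1+\phi)^2$. Hence the stability probability is $e^{-\Omega(n\phi)}$. Comparing matchings in this regime requires a relative approximation of the probability of remaining *stable*.

We ask whether such an approximation is possible, and whether it helps that the matching was stable to begin with. Initial stability is the premise of a robustness analysis, but the hardness construction in [5] starts from a matching with many blocking pairs.

**Our Contributions.** We show that initial stability makes the problem tractable under weak noise, but makes it no easier under strong noise (see Table 1).

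In Section 3, we give a deterministic scheme (an FPTAS) for all initially stable matchings and all $\phi\le1/3$. We can also sample a noisy profile conditioned on the matching being stable. No assumption is made on the structure of the preferences. In particular, one agent may lie in $n-1$ pairs that are each a single swap away from blocking.

In Section 4, we reduce the problem to #BIS for every fixed $\phi<1$. We prove the converse when $\phi(1+\phi)>1$, that is, above the inverse golden ratio. Without initial stability, the converse holds for every fixed $\phi\in(0,1)$.

In Section 5, we transfer these results to the model of [5] with exactly $\ell$ swaps. Our algorithm handles up to $n^2$ swaps. For $n=50$ this is 25 swaps per list, whereas most men-optimal matchings in the experiments of [5] fall below stability probability one half at fewer than two swaps per list.

**Related Work.** Closest to this paper, apart from [5], is the work of Aziz et al. [2]. They showed that the stability probability is #P-hard to compute when each agent has an explicit lottery over lists. Other works search for robust matchings or compute a worst-case robustness radius [9, 20, 22]. Hoffman, Levy and Mossel [15] studied the number of stable matchings under Mallows preferences with a common central list. We know of no earlier relative approximation of the stability probability under Mallows noise or random swaps.

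The problem #BIS was identified by Dyer et al. [13], and counting the stable matchings of one profile is equivalent to it [8, 13]. Liu and Yin [19] recently gave a subexponential approximation algorithm. To our knowledge, #BIS is neither known to have an FPRAS nor known to be NP-hard to approximate.

Our algorithm uses a subset polymer model [11, 14] and correlation decay [3, 24], with weighted recursion depth as in [18]. Our hardness proof follows the idea of simulating vertices by gadgets with two phases [7, 23]. What is new is the polymer representation of stability, its analysis, and the gadget, which is driven by a single preference list. We credit further tools where they are used.

## 2 Preliminaries

A Stable Marriage (SM) instance $\mathcal I$ has $n$ men and $n$ women, each with a strict and complete list over the other side. A Stable Roommates (SR) instance has $2n$ agents who each rank all others. Throughout, $M$ is a perfect matching and $M(a)$ is the partner of $a$. Two agents *block* $M$ if both prefer each other to their partners, and $M$ is *stable* if no pair blocks it. Statements concern SM unless SR is mentioned. For SR, the list length $2n-1$ replaces $n$ in formulas about one list.

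The *swap distance* of two lists is the number of pairs that they order differently. For profiles, it is summed over the agents. The *Mallows model* [21] with dispersion $\phi\in(0,1)$ replaces each list independently, choosing a list at swap distance $j$ with probability proportional to $\phi^j$. We write $Z$ for the probability that $M$ is stable afterwards.

> **Mallows-Stability**
> **Input:** An instance $\mathcal I$, a perfect matching $M$, and a rational $\phi\in(0,1)$.
> **Task:** Approximate $Z$.

> **Swap-Stability($c$)**
> **Input:** An SM instance $\mathcal I$, a matching $M$ that is stable in $\mathcal I$, and an integer $0\le\ell\le cn^2$.
> **Task:** Approximate the number $N_\ell$ of profiles at swap distance exactly $\ell$ in which $M$ is stable.

An FPTAS achieves relative error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. An FPRAS does so with probability at least $3/4$. The terms #BIS-easy, #BIS-hard and #BIS-equivalent refer to approximation-preserving reductions [13]. We use two results of [13]. Counting the downsets of a poset is #BIS-equivalent, and counting independent sets in general graphs has no FPRAS unless NP = RP.

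The *offset* of $b$ for $a$ is the position of $b$ minus the position of $M(a)$ in the original list of $a$. Thus $M$ is initially stable exactly if, in every pair outside $M$, at least one agent has positive offset for the other. Let $S_a$ be the set of agents that $a$ prefers to $M(a)$ after the noise. An agent *rises* if it has positive offset and lies in $S_a$. It *falls* if it has negative offset and does not lie in $S_a$. Let $L_a$ and $H_a$ be the sets of rising and falling agents.

Put $[k]=1+\phi+\dots+\phi^{k-1}$ and $[k]!=[1]\cdots[k]$. Consider the list that ranks $S$, then $M(a)$, then the rest, with both parts in their original order. Let $\operatorname{inv}(S)$ be its swap distance from the original list. Summing over the orders within the two parts gives
$$\Pr[S_a=S]=\phi^{\operatorname{inv}(S)}\,\frac{[k]!\,[n-1-k]!}{[n]!},\qquad k=|S|.\tag{1}$$
Given $S_a$, the two parts are ordered by independent Mallows distributions.

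Define the power series
$$G_k(z)=\prod_{i>k}\Big(1-\frac{z\phi^i}{1-\phi^i}\Big)^{-1}=\sum_{r\ge0}g_{k,r}z^r.$$

**Lemma 1.** *The following hold for every agent $a$.*

*(a) $\Pr[L_a=\emptyset]\ge1-\phi$ and $\Pr[|L_a|=k]\le\phi^k\Pr[L_a=\emptyset]$.*

*(b) The probability $p_d$ that an agent of offset $d$ rises, or one of offset $-d$ falls, depends only on $d$ and $\phi$. We have $p_1=\phi/(1+\phi)$ and $(1-\phi)\phi^d\le p_d\le d\phi^d$.*

*(c) If $|L|=k$ and $b$ has negative offset, then*
$$\sum_{|R|=r}\Pr[R\subseteq H_a\mid L_a=L]\le g_{k,r},\qquad \sum_{|R|=r,\ b\notin R}\Pr[R\cup\{b\}\subseteq H_a\mid L_a=L]\le\phi^{k+1}g_{k,r}.$$

An initially stable matching survives if nobody rises, so for such a matching
$$Z\ge(1-\phi)^{2n}.\tag{2}$$
Complete proofs of all results appear in the appendix.

## 3 Approximability under Weak Noise

A natural attempt is to treat blocking pairs as rare bad events, as in the Lovász Local Lemma. This fails because the expected number of blocking pairs containing one agent can be of order $n\phi$. However, if $M$ is initially stable, every blocking pair needs a rising agent, and each list has only $O(\phi)$ of these in expectation.

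**Theorem 2.** *For initially stable matchings and $\phi\le1/3$, Mallows-Stability has an FPTAS, both for SM and for SR. Moreover, one can sample the noisy profile conditioned on $M$ being stable, within total variation distance $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.*

*Proof Sketch.* Draw an arc from $a$ to $b$ when $b$ rises in the list of $a$. If $b$ originally prefers $a$ to $M(b)$, then stability forces $a$ to fall in the list of $b$. Such an arc therefore has a cost at both ends, which compensates for the unbounded number of possible incoming arcs.

We write $Z$ as a weighted sum over families of disjoint connected arc sets and evaluate it by a deletion recursion. As for matchings in graphs [3], components with two vertices do not obstruct the contraction of this recursion. Lemma 1 shows that larger components have sufficiently small total weight. ∎

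## 4 Complexity under Strong Noise

For uniformly random preferences, Knuth's integral formula [17] makes the blocking events independent by conditioning on one number per agent (see [1] for a weighted version). We use an analogue for Mallows noise. That a random shift relates Mallows measures to product measures is known from work on the exclusion process [6]. We prove the finite form that we need directly.

**Lemma 3.** *The set $S_a$ can be generated as follows. Draw a shift $x_a\in\mathbb Z$ from the distribution*
$$\mu(x)=\frac{1}{1+\phi^{x+1}}-\frac1{1+\phi^x}=\frac{(1-\phi)\phi^x}{(1+\phi^x)(1+\phi^{x+1})}.$$
*Then include each agent of offset $d\ne0$ independently with probability $\phi^{x_a+e}/(1+\phi^{x_a+e})$, where $e=d$ for $d<0$ and $e=d+1$ for $d>0$.*

**Reduction to #BIS.** Given the shifts, stability is a product of pairwise factors. These become log-supermodular when the order of the women's shifts is reversed. The threshold encoding used for such factors in [10] then gives the following.

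**Theorem 4.** *Fix $\phi_1<1$. For SM, arbitrary perfect matchings and $\phi\le\phi_1$, Mallows-Stability is #BIS-easy. The sampling task of Theorem 2 can also be solved in polynomial time with an approximation oracle for #BIS.*

**Hardness.** Under strong noise, this upper bound is tight even for initially stable matchings.

**Theorem 5.** *Fix a rational $\phi$ with $(\sqrt5-1)/2<\phi<1$. For initially stable matchings, Mallows-Stability with dispersion $\phi$ is #BIS-hard for SM, and it has no FPRAS for SR unless NP = RP. For arbitrary perfect matchings, both statements hold for every fixed rational $\phi\in(0,1)$.*

*Proof Sketch.* Consider an agent $v$ who prefers many *boosters* to $M(v)$, where each booster ranks $v$ directly behind its own partner. Moving $M(v)$ up past one booster costs a factor $\phi$. It also releases that booster from a constraint that holds with probability $1/(1+\phi)$.

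If $\phi(1+\phi)>1$, a long run of boosters can therefore pay for a long climb. Conditioned on stability, $M(v)$ either stays near its original position or jumps far up. We use these two phases to encode whether a vertex belongs to an independent set. ∎

## 5 Complexity for a Fixed Number of Swaps

Conditioned on its swap distance, a Mallows profile is uniformly distributed. We show that, for $\phi=\ell/(2n^2+\ell)$, the distance equals $\ell$ with probability $\Omega(1/n)$ even after conditioning on stability. Local limit theorems are used in a similar way in [16].

**Theorem 6.** *Swap-Stability($c$) has an FPRAS for $c\le1$. It is #BIS-easy for every constant $c$, and #BIS-equivalent for every constant $c>1+\sqrt5$.*

## 6 Conclusion

The probability that a stable matching survives weak Mallows noise can be approximated efficiently, however small it is. Under strong noise, the same task is exactly as hard as #BIS. Our results leave the range $1/3<\phi<(\sqrt5-1)/2$ open, and we do not claim that either constant is optimal. The exponent in the running time of our FPTAS is large, so a practical algorithm would also be of interest.

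## A Additional Material for Section 2

We use repeated insertion [12]. Start with one entry of the original list and repeatedly extend the current interval at either end. Insert each new entry independently, so that it creates $j$ new inversions with probability proportional to $\phi^j$. This generates the Mallows distribution. In particular, the order of every interval is again Mallows distributed, and an insertion creates at least $j$ inversions with probability at most $\phi^j$.

*Proof of Lemma 1.* (a) Order the agents of positive offset and then insert $M(a)$. The number of new inversions is $|L_a|$.

(b) By reversal symmetry, it suffices to consider an agent $b$ of offset $d>0$. Only the interval from $M(a)$ to $b$ matters. Insert $b$ second to last and $M(a)$ last. The partner lands behind exactly $j$ agents with probability $\phi^j/[d+1]$. Agent $b$ is among these with probability at most $\phi^{d-j}$. Summing over $1\le j\le d$ gives the upper bound. The term $j=d$ gives the lower bound and the value of $p_1$.

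(c) After generating $L_a=L$, insert the agents of offsets $-1,-2,\dots$ in turn. If $j$ agents currently precede $M(a)$, the next agent falls with probability at most $\phi^{j+1}$. If it does not fall, then $j$ increases by one. Initially $j=k$.

Hence $|H_a|$ is stochastically dominated by $Y=\sum_{i>k}Y_i$, where the $Y_i$ are independent and $\Pr[Y_i\ge h]=\phi^{ih}$. The first sum equals $\mathbb E[\binom{|H_a|}r\mid L_a=L]$, so it is at most $\mathbb E\binom Yr$. This is the coefficient of $z^r$ in $\mathbb E(1+z)^Y=G_k(z)$.

By (1), for fixed $L_a$ and $|H_a|$, the probability of $H_a$ is proportional to $\phi$ raised to the sum of the absolute offsets in $H_a$. Exchanging $b$ with the agent of offset $-1$ therefore shows that the second sum is largest when $b$ has offset $-1$. That agent falls with probability at most $\phi^{k+1}$, after which the preceding argument applies again with $j=k$. ∎

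## B Additional Material for Section 3

Here $M$ is initially stable and $\phi\le1/3$. Bipartiteness is not used.

### B.1 The Polymer Model

Call a pair *neutral* if both agents have positive offset for each other. A *site* is an agent or a neutral pair. For every $b$ of positive offset for $a$, create an arc $(a,b)$ with tail $a$. Its head is the site $\{a,b\}$ if this pair is neutral, and the agent $b$ otherwise.

An arc set $\Gamma$ is *valid* if no neutral pair is the head of two of its arcs. Let $L_a(\Gamma)=\{b:(a,b)\in\Gamma\}$, and let $R_a(\Gamma)$ be the set of tails of its arcs with head $a$.

A noisy profile defines the arc set $\Gamma=\{(a,b):b\in L_a\}$. Since no pair blocks initially, $M$ is stable exactly if $\Gamma$ is valid and $R_a(\Gamma)\subseteq H_a$ for all $a$. Put
$$\omega_a(L,R)=\frac{\Pr[L_a=L,\ R\subseteq H_a]}{\Pr[L_a=\emptyset]}.$$
This is nonincreasing in $R$, and $\omega_a(\emptyset,\emptyset)=1$. It is computable in polynomial time. Indeed, (1) applied to the interval starting at $M(a)$ gives $\Pr[L_a=L]$. The insertion process in the proof of Lemma 1(c) gives a dynamic program for the rest.

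A *polymer* $\gamma$ is a nonempty, valid, weakly connected arc set. Let $|\gamma|\ge2$ be its number of sites, and let $w_\gamma=\prod_a\omega_a(L_a(\gamma),R_a(\gamma))$. For a set $X$ of sites, let $\Xi(X)$ be the sum of $\prod w_\gamma$ over all families of site-disjoint polymers within $X$. Splitting $\Gamma$ into components gives
$$Z=\Xi(\text{all sites})\prod_a\Pr[L_a=\emptyset].\tag{3}$$

We explore a polymer $\gamma$ from one of its sites $v$, maintaining the set $U$ of undiscovered sites. Initially only $v$ is discovered. To *visit* an agent $a$, do the following.

1. Record $L=L_a(\gamma)$ and $R=R_a(\gamma)\cap U$.
2. Remove from $U$ the members of $R$ and the undiscovered heads of the arcs $(a,b)$ with $b\in L$. These are the *children* of $a$.
3. Recursively visit the children that are agents, in a fixed order.

If $v$ is an agent, we start by visiting it. If $v$ is a neutral pair, its only child is its unique neighbor in $\gamma$, which we discover and visit. Neutral pairs are leaves of $\gamma$, so all sites of $\gamma$ are discovered, and the record determines $\gamma$.

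A non-root agent is a *tail child* or a *head child* according to its role in the arc joining it to its parent. Let $R^+$ be $R$ together with the parent for a head child, and let $R^+=R$ otherwise. Give the visit the weight $\omega_a(L,R^+)$. The product of these weights is at least $w_\gamma$.

Let $D_a\ge1$ be the largest absolute offset in $L\cup R^+$, and put $\|\gamma\|_v=\sum_aD_a$. Then $|\gamma|\le2\|\gamma\|_v$. At most $8^s$ polymers contain $v$ and have $\|\gamma\|_v=s$. To enumerate them, choose the first agent in at most two ways, the sequence $(D_a)$ in $2^{s-1}$ ways, and the recorded sets in at most $4^s$ ways.

**Lemma 7.** *There is an absolute constant $\delta>0$ such that, for every site $v$,*
$$\sum_{\gamma\ni v}w_\gamma e^{\delta\|\gamma\|_v}\le1\qquad\text{and}\qquad\sum_{\gamma\ni v}(|\gamma|-2)\,w_\gamma\le0.97 .$$

*Proof.* The coefficients $g_{k,r}$ increase with $\phi$, so we use those for $\phi=1/3$. We evaluate $G_k$ and its derivative $G_k'$ at $z=0.41$. Both decrease with $k$. The numbers $1/(3^i-1)$ begin $\frac12,\frac18,\frac1{26}$, and their sum over $i\ge3$ is at most $\frac3{52}$. Hence
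$$\Big(1-\frac z{26}\Big)^{-1}\le G_2\le\Big(1-\frac{3z}{52}\Big)^{-1},\qquad \frac{G_2'}{G_2}\le\frac{3/52}{1-z/26}.$$
With $G_1=G_2/(1-z/8)$ and $G_0=G_1/(1-z/2)$, this gives
$$1.34\le G_0\le1.36,\quad G_1\le1.08,\quad G_2\le1.025,\quad G_0'\le1.12,\quad G_1'\le0.21,\quad G_2'\le0.061.$$
Lemma 1 also gives $p_d\le1/4$ for all $d$, so $\Pr[b\in L_a]/\Pr[L_a=\emptyset]\le3/8$.

Fix a child agent, the arc to its parent, and the current set $U$. Consider all possible records of its visit, including the recursive visits. Their *mass* is their total weight. Their *excess* is the sum of their weights, each multiplied by the number of sites discovered during that record. We claim:

- A tail child has mass at most $0.41$ and excess at most $0.32$.
- A head child has mass at most $0.5$ and excess at most $0.33$.

We use induction on $|U|$. Recursive visits always have a smaller $U$, and there are none if $U=\emptyset$. After choosing $(L,R)$, there is one *branch* for each member of $R$ and one for each arc given by $L$, except an arc to the parent. The *size* of a branch is the number of sites that it contributes, including the child. The induction hypothesis gives the following bounds.

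| Branch | Total weight | Total of weight × size | Excess |
|---|---|---|---|
| from $R$ | $z$ | $0.73$ | $0.32$ |
| from $L$ | $1$ | $1$ | $0.33$ |

The second row also covers arcs whose head is a neutral pair or is already discovered. These have weight $1$, size at most $1$ and excess $0$. All bounds hold whatever happened in earlier branches. We may therefore multiply them, by summing over the branches from last to first.

Let $k=|L|$. By Lemma 1(c), summing over $R$ contributes $G_k$. It contributes $0.73\,G_k'$ instead when we count the sizes of the branches from $R$.

For a tail child, $L$ contains a prescribed agent and yields $k-1$ branches. The mass is at most $\frac38G_1\le0.405$. The excess is at most
$$\tfrac38\cdot0.73\,G_1'+G_2\sum_{k\ge2}(k-1)3^{-k}\le0.0575+\tfrac14\cdot1.025<0.32.$$

For a head child, Lemma 1(c) supplies another factor $3^{-k-1}$. The mass is at most $\sum_k3^{-2k-1}G_k\le G_0/3+G_1/24<0.499$. The excess is at most
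$$\sum_{k\ge0}3^{-2k-1}(0.73\,G_k'+kG_k)\le0.73\Big(\frac{1.12}3+\frac{0.21}{24}\Big)+\frac3{64}\cdot1.08<0.33.$$
This proves the claim.

Now let the root $v$ be an agent. The total weight of its records is at most $G_0-1+G_1/2\le0.9$. The number $|\gamma|-2$ is the sum of the branch sizes minus one. To bound it, we count the excess of one branch and the sizes of the others. If $L=\emptyset$ and $|R|=r\ge1$, this gives
$$\big(0.32+0.73(r-1)\big)z^{r-1}=0.73\,rz^{r-1}-z^r.$$
These terms are nonnegative, and their sum against $g_{0,r}$ is $0.73\,G_0'-(G_0-1)\le0.478$. If $L\neq\emptyset$, we count the excess of a branch from $L$ and obtain
$$\sum_{k\ge1}3^{-k}\big((k-1+0.33)G_k+0.73\,G_k'\big)\le0.170+0.321,$$
where the two numbers bound the contributions of $k=1$ and $k\ge2$. The total is below $0.97$.

If $v$ is a neutral pair, there are two possible tail children. The total weight is then at most $0.82$, and the second sum in the lemma is at most $0.64$.

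It remains to insert the exponential factor. Multiply the weight of each visit by $e^{\delta D_a}$ and repeat the induction for the masses. If $D_a=D$, then the agent of offset $D$ rises or the agent of offset $-D$ falls. For fixed $R$, the corresponding weights $\omega_a(L,R^+)$ thus sum to at most $2p_D/(1-\phi)\le3D\,3^{-D}$. Summing $z^{|R|}$ over the possible $R$ gives at most $1.41^D$. So each mass estimate above grows by at most
$$\sum_{D\ge1}3D\,(0.47)^D(e^{\delta D}-1).$$
For small $\delta$, this is below $0.001$. The bounds $0.41$ and $0.5$ persist, and the total at the root stays below $1$. ∎

### B.2 Theorem 2

For $v\in X$, put $\rho(X,v)=\Xi(X)/\Xi(X\setminus\{v\})$. For a polymer $\gamma\ni v$ within $X$, list its other sites as $u_1,u_2,\dots$ and put $X_i=X\setminus\{v,u_1,\dots,u_{i-1}\}$. Distinguishing which polymer covers $v$ gives
$$\rho(X,v)=1+\sum_{\gamma\ni v\text{ within }X}w_\gamma\prod_{i=1}^{|\gamma|-1}\rho(X_i,u_i)^{-1}.\tag{4}$$
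For integers $t\ge0$, define $\rho_t$ by the same recursion, keeping only polymers with $\|\gamma\|_v\le t$ and using $\rho_{t-\|\gamma\|_v}$ on the right. In particular, $\rho_0=1$. By Lemma 7, all these ratios lie in $[1,2]$.

By Lemma 7 and $|\gamma|\le2\|\gamma\|_v$, there is an absolute constant $\eta\in(0,\delta]$ with
$$\sum_{\gamma\ni v}w_\gamma|\gamma|\big(e^{\eta\|\gamma\|_v}-1\big)\le0.005.$$
We show by induction on $t$ that
$$|\ln\rho_t(X,v)-\ln\rho(X,v)|\le100\,e^{-\eta t}.\tag{5}$$

The discarded polymers change the logarithm of (4) by at most $e^{-\delta t}$. For the remaining terms, apply the mean value theorem in the logarithms of the ratios on the right. These variables are nonnegative. Hence a variable belonging to $\gamma$ has a partial derivative of absolute value $\tilde w_\gamma/(1+\tilde W)$, where $0\le\tilde w_\gamma\le w_\gamma$ and $\tilde W=\sum\tilde w_\gamma\le1$. Lemma 7 gives
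$$\sum_\gamma\frac{(|\gamma|-1)\,\tilde w_\gamma\,e^{\eta\|\gamma\|_v}}{1+\tilde W}\le\frac{0.97+\tilde W}{1+\tilde W}+0.005\le0.99.$$
The total error is at most $e^{-\delta t}+99e^{-\eta t}$, which proves (5).

A call with budget $t$ makes at most $2s\,8^s$ calls with budget $t-s$. Thus $\rho_t$ is an arithmetic formula of size $e^{O(t)}$ in the weights, and we can evaluate it exactly. There are $O(n^2)$ sites, and $\Xi(\text{all sites})$ is a telescoping product with one ratio per site. Taking $t=O(\log(n/\varepsilon))$ and using (3) gives the FPTAS.

To sample, pick a remaining site $v$. Leave it uncovered or cover it by a polymer, with probabilities proportional to the terms of (4). Then delete $v$ or the sites of that polymer, and continue. This samples $\Gamma$ exactly. By (5) and the choice of $\eta$, using the terms of $\rho_t$ instead costs $O(e^{-\eta t})$ in total variation per step.

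Given $\Gamma$ and stability, the lists are independent, and each is conditioned on $L_a=L_a(\Gamma)$ and $R_a(\Gamma)\subseteq H_a$. We sample $H_a$ from the dynamic program for $\omega_a$, and then order the two parts of the list as described after (1). ∎

## C Additional Material for Section 4

### C.1 Lemma 3

Suppose that $A$ agents have negative offset. For a set $S$ of size $k$, let $e(S)$ be the sum of the exponents $e$ of its members. Number the agents other than $M(a)$ by $1,\dots,n-1$ in their original order.

The inversions between $S$ and the other non-partners number $\sum_{j\in S}j-k(k+1)/2$. The inversions with $M(a)$ number $A$ plus the sum of the signs of the offsets in $S$. For each agent, its number plus its sign equals $A+e$. Therefore
$$\operatorname{inv}(S)=e(S)+(k+1)A-k(k+1)/2.$$
By (1), the Mallows probability of $S$ is $\phi^{e(S)+(k+1)A}c_k$, where
$$\frac{c_{k+1}}{c_k}=\frac{1-\phi^{k+1}}{\phi^{k+1}-\phi^n}\qquad(0\le k\le n-2).$$

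Substituting $y=x-A$, the procedure in the lemma produces $S$ with probability $(1-\phi)\phi^{e(S)+(k+1)A}I_k$, where
$$I_k=\sum_{y\in\mathbb Z}\frac{\phi^{(k+1)y}}{\prod_{j=0}^n(1+\phi^{y+j})}.$$
These series converge for $0\le k\le n-1$. In $I_k+\phi^nI_{k+1}$ the last factor of the denominator cancels, and in $I_k+I_{k+1}$ the first one does. Shifting $y$ by one gives
$$I_k+\phi^nI_{k+1}=\phi^{k+1}(I_k+I_{k+1}).$$
Thus $I_{k+1}/I_k=c_{k+1}/c_k$. The two probability distributions are proportional and hence equal. ∎

### C.2 Theorem 4

Let $s_{ab}(x)=\Pr[b\in S_a\mid x_a=x]\in(0,1)$. This is strictly decreasing in $x$. By Lemma 3,
$$Z=\sum_{(x_a)}\ \prod_a\mu(x_a)\prod_{\{m,w\}\notin M}\big(1-s_{mw}(x_m)s_{wm}(x_w)\big).\tag{6}$$
Some profile makes $M$ stable, so $Z\ge(\phi^{n^2}/n!)^{2n}$. Also $\Pr[|x_a|>K]\le2\phi^K$. At relative error $\varepsilon$, we may therefore restrict all shifts to intervals of polynomial length.

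Encode the shifts by Boolean variables $y_{m,i}=\mathbf 1[x_m\ge i]$ for men and $y_{w,j}=\mathbf 1[x_w<j]$ for women. Consistency is expressed by inequalities between consecutive variables. A positive function of one shift is, up to a constant, a product of weights on these variables.

For a pair factor $\psi(i,j)=1-s_{mw}(i)s_{wm}(j)$, put
$$\kappa_{ij}=\frac{\psi(i,j)\,\psi(i-1,j-1)}{\psi(i-1,j)\,\psi(i,j-1)}.$$
The numerator minus the denominator equals $-(s_{mw}(i-1)-s_{mw}(i))(s_{wm}(j-1)-s_{wm}(j))$, so $0<\kappa_{ij}<1$. By telescoping, $\psi(x_m,x_w)$ is a product of positive functions of one shift and of the factors
$$\kappa_{ij}^{\,y_{m,i}(1-y_{w,j})}=\kappa_{ij}^{\,y_{m,i}}\big(1+(\kappa_{ij}^{-1}-1)\,y_{m,i}y_{w,j}\big).$$
The last bracket is realized by a new Boolean variable of weight $\kappa_{ij}^{-1}-1$ that is at most $y_{m,i}$ and at most $y_{w,j}$. Up to a known factor, (6) is now a sum over the downsets of a poset whose elements have positive rational weights.

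For every integer $h\ge1$, there is a poset of size $O(\log h)$ with exactly $h$ downsets. Indeed, adding an isolated element doubles the count, and adding a new top element increases it by one. To simulate the weight $h/h'$ on an element, attach such a poset for $h$ above it and one for $h'$ below it. This reduces (6) to counting downsets, and hence to #BIS.

The reduction also works when some shifts are fixed. With the oracle, we can therefore sample the shifts one at a time, conditioned on stability. Given the shifts, the pairs are independent, so we can sample the sets $S_a$ and then the lists. ∎

### C.3 Theorem 5

We are given a graph $(V,E)$ with $\nu$ vertices and a small $\varepsilon>0$. For SM the graph is bipartite, and for SR it is arbitrary. We approximate its number of independent sets within a factor $1\pm O(\varepsilon)$. Implicit constants depend only on $\phi$.

Each vertex $v$ becomes an agent, called a *hub*. For SM, the two vertex classes are the men and the women, and this determines the side of every further agent. Every agent introduced below receives its own new partner in $M$. We first prescribe only an initial segment of each list, using *dummy* agents as fillers. The segment of a new partner contains just the agent to which it is matched.

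A pair outside $M$ is *listed* if each of its agents lies in the segment of the other. Let $Z'$ be the probability that no listed pair blocks. By repeated insertion, $Z'$ does not depend on how the lists are completed.

**Boosters and Tuners.** A *booster* $a$ of $v$ has the segment $M(a)\succ v$. After the noise, it prefers $v$ with probability $\xi/(1+\xi)$, where $\xi=\phi$. For the statement about arbitrary matchings, we use the segment $v\succ M(a)$ instead, so that $\xi=1/\phi$. In both cases,
$$\phi(1+\xi)>1.\tag{7}$$

Let $d\ge1$ be minimal with $d\phi^d\le\varepsilon/\nu$. A *tuner* $a$ of $v$ ranks $M(a)$, then $d-1$ dummies, then $v$. By Lemma 1(b), $p_d\le\varepsilon/\nu$, and $1/p_d$ is polynomial in $\nu/\varepsilon$.

**Connectors.** A *connector* for an edge $uv$ consists of two agents with the segments
$$a:\ M(a)\succ u\succ b,\qquad b:\ M(b)\succ v\succ a.$$
Agent $a$ will have negative offset for $u$, and $b$ will have negative offset for $v$. Let $s,s'\in\{0,1\}$ indicate whether they fall there. The probability that none of $\{u,a\}$, $\{a,b\}$, $\{b,v\}$ blocks is $J(s,s')=\alpha_s\alpha_{s'}-\beta_s\beta_{s'}>0$, where
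$$\alpha_0=\frac1{1+\phi},\qquad\alpha_1=1,\qquad\beta_0=\frac{\phi^2}{[3]!},\qquad\beta_1=\frac{2\phi^2+\phi^3}{[3]!}.$$
Here $\alpha_s$ is the probability that $\{u,a\}$ does not block, and $\beta_s$ is the probability that in addition $b\in S_a$. We have $\det J=-(\alpha_0\beta_1-\alpha_1\beta_0)^2<0$. Hence
$$J(s,s')=J(0,0)\,g^{s+s'}\kappa^{ss'}$$
for constants $g\ge1$ and $0<\kappa<1$. Choose $t$ minimal with $2^\nu\kappa^t\le\varepsilon$, use $t$ connectors per edge, and put $\lambda_v=g^{-t\deg(v)}\le1$.

**Hubs.** For a sufficiently large integer constant $C$, set
$$T=t\nu+\lceil\ln(3+3\xi)/p_d\rceil,\qquad D=C\nu T,\qquad m=4D+T.$$
The segment of $v$ ends with $M(v)$. Reading upwards from $M(v)$, it contains

1. $2D$ dummies,
2. a *middle zone* of $T$ positions, holding the connector agents of $v$, then $j_v$ tuners, then dummies,
3. another $2D$ dummies, and
4. $K_v$ boosters.

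We choose $j_v$ and $K_v$ below. By Lemma 3, given the shift $x$, the agent of offset $-i$ falls with probability $f(x-i)$, where $f(y)=1/(1+\phi^y)$. Note that $f(y)\le\phi^{-y}$ and $1-f(y)\le\phi^y$. With $K$ boosters, none of them blocks with probability $(1+\xi)^{-K}B_K(x)$, where
$$B_K(x)=\prod_{i=m+1}^{m+K}\big(1+\xi f(x-i)\big).$$

Weight each shift by $\mu(x)B_K(x)$. For $x<3D+T$ we have $B_K(x)=1+O(\phi^D)$, and $\sum_{x>D}\mu(x)\le\phi^D$. The shifts therefore split into three ranges.

- The shifts $x\le D$ have total weight $1\pm O(\phi^D)$. For each of them, nobody in the middle zone falls, except with probability $O(\phi^D)$.
- The shifts $D<x<3D+T$ have total weight $O(\phi^D)$.
- Let $\Lambda_K$ be the total weight of the shifts $x\ge3D+T$. For each of them, the whole middle zone falls, except with probability $O(\phi^D)$.

We have $\Lambda_0\le\phi^{3D}<\lambda_v/(3+3\xi)$ and $\Lambda_K\le\Lambda_{K+1}\le(1+\xi)\Lambda_K$. Since $1+\xi f\ge(1+\xi)f$ and $\prod_{y\ge0}f(y)>0$, the term $x=m+K$ gives
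$$\Lambda_K=\Omega\big(\phi^m(\phi(1+\xi))^K\big).$$
By (7), there is some $K_v=O(m)$ with $\lambda_v/(3+3\xi)\le\Lambda_{K_v}\le\lambda_v$. There is then some $j_v\le\lceil\ln(3+3\xi)/p_d\rceil$ with
$$\Lambda_{K_v}(1-p_d)^{-j_v}=\lambda_v\,e^{\pm O(\varepsilon/\nu)}.\tag{8}$$
Both can be found in polynomial time, because the series for $\Lambda_K$ converges geometrically and both conditions leave room for rounding.

**Correctness.** The weighted shifts induce a measure on the set of fallen agents in the middle zone of $v$. This measure is within $\ell_1$-distance $O(\phi^D)$ of the measure with mass $1$ on "none" and mass $\Lambda_{K_v}\le1$ on "all".

Given these sets for all hubs, the probability that no tuner or connector blocks lies in $[0,1]$. Replacing the measures one at a time therefore costs $O(\nu3^\nu\phi^D)$. Let $Y$ be the set of hubs in state "all", and let $E(Y)$ be the set of edges inside it. We obtain
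$$Z'\prod_v(1+\xi)^{K_v}=C_0\sum_{Y\subseteq V}\kappa^{t|E(Y)|}\prod_{v\in Y}\frac{\Lambda_{K_v}\,g^{t\deg(v)}}{(1-p_d)^{j_v}}\ \pm\ O(\nu3^\nu\phi^D),$$
where $C_0=J(0,0)^{t|E|}\prod_v(1-p_d)^{j_v}\ge e^{-O(\nu T)}$.

By (8), each product over $Y$ is $1\pm O(\varepsilon)$. By the choice of $t$, the sets that are not independent contribute $O(\varepsilon)$ to the sum. Since $T\ge\nu/\varepsilon$, the last error term is at most $\varepsilon C_0$ for large $C$. So $Z'$ equals a known factor times the number of independent sets, up to $1\pm O(\varepsilon)$. In particular, $Z'\ge e^{-\operatorname{poly}(\nu/\varepsilon)}$.

**Completing the Lists.** Use $q$ dummy couples $\{m_i,w_i\}\in M$. As in the Robust instance of [5], $m_i$ ranks $w_i,w_{i+1},\dots$ cyclically, and $w_i$ ranks $m_i,m_{i+1},\dots$ cyclically. All other agents follow. Every non-dummy agent ranks its segment, then all remaining dummies available to it, then everybody else.

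Choose $q$ so large that no segment uses more than $q/2$ dummies. In every unlisted pair outside $M$, one agent then has offset at least $q/2$ for the other. For $m_i$ and $w_j$, this holds because their two offsets sum to $q$. For the other pairs it is immediate.

Lemma 1(b) now gives $0\le Z'-Z=O(n^3\phi^{q/2})$. This is at most $\varepsilon Z'$ for polynomially large $q$.

Finally, suppose that the boosters have the segment $M(a)\succ v$. Then every listed pair contains a booster, tuner or connector agent who ranks its own partner first. Unlisted pairs do not block either, so $M$ is initially stable. ∎

## D Additional Material for Section 5

We use Bender's local limit lemma [4, Lemma 2]. Suppose that integer random variables $Y_j$ have log-concave mass functions with interval support, that their standard deviations $\sigma_j$ tend to infinity, and that $(Y_j-\mathbb EY_j)/\sigma_j$ converges to the standard normal distribution. Then, uniformly over integers $y$,
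$$\sigma_j\Pr[Y_j=y]=(2\pi)^{-1/2}e^{-(y-\mathbb EY_j)^2/(2\sigma_j^2)}+o(1).$$

*Proof of Theorem 6.* Implicit constants depend only on $c$.

**Algorithms.** If $\ell$ is below a sufficiently large constant, enumerate the $n^{O(\ell)}$ profiles. Otherwise put $\phi=\ell/(2n^2+\ell)$ and $\phi_1=c/(2+c)$. Then $\phi\le\phi_1$, $\ell=\Theta(n^2\phi)$ and $n\phi=O(\sqrt\ell)$. If $\Delta$ is the swap distance of the noisy profile, then
$$N_\ell=\phi^{-\ell}\,([n]!)^{2n}\cdot Z\cdot\Pr[\Delta=\ell\mid M\text{ stable}].$$
We show that the last probability is $\Omega(1/n)$. It can then be estimated from $O(n/\varepsilon^2)$ samples, each with total variation error $O(\varepsilon/n)$. For $c\le1$ we have $\phi\le1/3$, so Theorem 2 provides the samples and an estimate of $Z$. For general $c$, Theorem 4 does so with the oracle.

Write $\Delta=I+Y$, where $I=\sum_a\operatorname{inv}(S_a)$. We first bound $I$. Fix $\theta>1$ with $\psi=\theta\phi_1<1$. The fraction in (1) is always at most $1$, and at dispersion $\psi$ it is at least $(1-\psi)\prod_{i\ge1}(1-\psi^i)$. Hence $\sum_S\psi^{\operatorname{inv}(S)}=O(1)$. Only one set has $\operatorname{inv}(S)=0$, so
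$$\mathbb E\,\theta^{\operatorname{inv}(S_a)}\le\sum_S(\theta\phi)^{\operatorname{inv}(S)}\le1+\frac{\phi}{\phi_1}\sum_S\psi^{\operatorname{inv}(S)}=1+O(\phi).$$
Independence and (2) give $\mathbb E[\theta^I\mid M\text{ stable}]\le e^{O(n\phi)}$. By the inequalities of Jensen and Markov, $I=O(n\phi)$ with conditional probability at least $1/2$.

Now fix all sets $S_a$, which determine both $I$ and stability. By repeated insertion in the two parts of each list, $Y$ is a sum of $2n(n-1)$ independent truncated geometric variables. At most $4n$ of them are constant. The others have variance $\Theta(\phi)$ and third absolute central moment $O(\phi)$.

A summand with support $\{0,\dots,i-1\}$ has mean $\phi/(1-\phi)-i\phi^i/(1-\phi^i)$, and each $i$ occurs at most twice per list. Since $2n^2\phi/(1-\phi)=\ell$, we get
$$\mathbb EY=\ell-O(n\phi),\qquad\operatorname{Var}Y=\Theta(\ell).$$
Lyapunov's central limit theorem applies as $\ell\to\infty$, and convolution preserves log-concavity. Bender's lemma thus applies along every such sequence of instances and sets, and hence uniformly. Whenever $I=O(n\phi)$, the value $\ell-I$ is within $O(1)$ standard deviations of $\mathbb EY$. Therefore $\Pr[Y=\ell-I]=\Omega(\ell^{-1/2})=\Omega(1/n)$, as required.

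**Hardness.** If $c>1+\sqrt5$, choose a rational $\phi\in((\sqrt5-1)/2,1)$ with $2\phi/(1-\phi)<c$. Consider the instances from Theorem 5 with an initially stable matching. We have
$$Z=([n]!)^{-2n}\sum_\ell N_\ell\,\phi^\ell.$$
The distance $\Delta$ is dominated by a sum of $2n^2$ independent geometric variables of mean $\phi/(1-\phi)$. By a Chernoff bound, the terms with $\ell>cn^2$ contribute $e^{-\Omega(n^2)}$. By (2), this is at most $\varepsilon Z$ once $n$ exceeds a sufficiently large multiple of $1/\varepsilon$, which we ensure by adding dummies. Approximations of $N_\ell$ for all $\ell\le cn^2$ therefore approximate $Z$, and Theorem 5 gives #BIS-hardness. ∎
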